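# Superlinear convergence of preconditioned Riemannian gradient methods for the Gross–Pitaevskii energy functional: global convergence, degenerate minimizers and the optimal order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feng and Tang proved that the preconditioned Riemannian gradient method (P-RG) converges locally linearly to ground states of the rotating Gross–Pitaevskii energy under the Morse–Bott condition. Feng, Henning and Tang then obtained the sharp factor $(L-\mu)/(L+\mu)$ for general preconditioners and showed that this condition separates linear from sublinear convergence. We go beyond both results with the same preconditioners. Our main theorem concerns a P-RG with memory, in which the line search is replaced by an inexact search in the span of the initial value and the gradients already computed. For the cubic nonlinearity this method converges to a stationary state from every initial value. Its $H^1$ error after $n$ preconditioned gradients is $O(n^{-cn})$, with no nondegeneracy assumption. Under the Morse–Bott condition, the original P-RG attains the same order with a suitable sequence of step sizes. Lower bounds show that the order $\exp(-cn\log n)$ cannot be improved in either result. We also answer a question of Feng and Tang by showing that their regularized Hessian preconditioner gives quadratic convergence when its parameter is proportional to the residual.

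## 1. Introduction

Ground states of a rotating Bose–Einstein condensate in $\mathcal D\subset\mathbb R^d$, $d=2,3$, minimize the Gross–Pitaevskii energy
$$
E(\phi)=\frac12\int_{\mathcal D}\Big(\frac12|\nabla\phi|^2+V|\phi|^2-\Omega\overline\phi\,\mathcal L_z\phi+F(|\phi|^2)\Big)\,d\boldsymbol x
$$
on $\mathcal M=\{\phi\in H_0^1(\mathcal D):\|\phi\|_{L^2}=1\}$; see [3]. Here $V$ is the trap, $\Omega\ge0$ is the angular velocity, $\mathcal L_z=-i(x\partial_y-y\partial_x)$, and $F(\rho)=\int_0^\rho f(s)\,ds$. The standard model is the cubic one, $f(s)=\eta s$ with $\eta\geq0$.

Projected Sobolev gradient methods and their variants are widely used for this problem [2, 6, 7, 15]. Each gradient requires an elliptic solve with a preconditioner. In the rotating case, Henning and Yadav [16] proved local linear convergence modulo phase for the energy-adaptive preconditioner. Feng and Tang [12] treated a general class of preconditioners. They proved global convergence along subsequences and, under the Morse–Bott condition, local linear convergence. For a regularized Hessian preconditioner their factor is $(L-\mu)/(L+\mu)+\varepsilon$, where $\mu$ and $L$ bound the nonzero spectrum of the preconditioned Hessian.

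The strongest results known to us are those of Feng, Henning and Tang [11]. They extend this factor to general preconditioners and prove that Q-linear convergence of the energy is equivalent to the Morse–Bott condition. When the condition fails and $E$ is analytic, they obtain a sublinear rate. Sharp linear rates are also known for discretized problems [22] and for the $J$-method [14]. In finite-dimensional optimization, adaptive steps give nearly linear convergence at degenerate minimizers with fourth-order growth [9].

**Contribution.** The results of [11, 12] reach accuracy $\varepsilon$ with $O(\log(1/\varepsilon))$ preconditioned gradients near a Morse–Bott minimizer, and with a power of $1/\varepsilon$ near a degenerate one. We reduce both counts to
$$
O\big(\log(1/\varepsilon)/\log\log(1/\varepsilon)\big).\tag{1.1}
$$
Theorem 4.1 proves this for the P-RG with memory. In the cubic case it holds for every initial value and allows degeneracy of any order and any dimension. The price is an inner problem in at most $n+2$ real variables at step $n$, which involves no elliptic solve. Theorem 4.2 proves (1.1) for the original P-RG under the hypotheses of [12], changing only the step sizes. Theorem 4.3 gives lower bounds of the same order. Theorem 4.4 answers the question on vanishing regularization raised in [12, Section 6].

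Several ingredients are known. Searching in the span of earlier directions goes back to Davidson's method [8] and to sequential subspace optimization [19]. Superlinear convergence of conjugate gradients for invertible compact perturbations of the identity is classical [13, 21], and we use the polynomials of [21] in Theorem 4.2. We also use the Łojasiewicz finite-length argument [1] and a volume comparison from the theory of greedy algorithms [5, 18]. Theorem 4.4 adapts the finite-dimensional analysis of regularized Newton methods [17]; see also [20].

The new step in Theorem 4.1 is a description of the iterates near an arbitrary stationary state. The vector $\phi-\nabla^{\mathcal R}_{\mathcal P}E(\phi)$ equals a compact operator applied to the gradient, plus an element of a fixed finite-dimensional space, plus a small error. That space absorbs the degeneracy. A volume estimate then limits the number of gradients that can point in new directions.

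Section 2 fixes the setting and Section 3 describes the methods. Section 4 states and proves the theorems, and Section 5 concludes. The propositions are proved in the appendices.

## 2. Preliminaries

### 2.1. Problem settings and notations

We regard $X=H_0^1(\mathcal D;\mathbb C)$ as a real Hilbert space with norm $\|\cdot\|$ and dual norm $\|\cdot\|_*$. Distances are taken in $X$, and $\mathcal B_\sigma(\mathcal U)=\{\phi\in\mathcal M:\operatorname{dist}(\phi,\mathcal U)<\sigma\}$. We write $(u,v)=\operatorname{Re}\int u\overline v$ and $\mathcal Iu=(u,\cdot)$. For $\phi\in\mathcal M$, put
$$
T_\phi\mathcal M=\{v\in X:(\phi,v)=0\},\qquad \Pi_\phi v=v-(\phi,v)\phi .
$$
The positive constants $c,C$ may change from line to line but do not depend on iteration indices. The notation $a\asymp b$ means $cb\le a\le Cb$.

We keep the assumptions of [12].

- **(A1)** $\mathcal D$ is a bounded Lipschitz domain, invariant under the rotations $A_\beta$ about the $z$-axis.
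- **(A2)** $V\in L^\infty(\mathcal D)$ is real and invariant under these rotations.
- **(A3)** $f\ge0$ is differentiable with $f(0)=0$. The function $f_1(s)=f'(s^2)s^2$ tends to $0$ as $s\to0$, and $|f_1(s)-f_1(t)|\le C(s+t)^\theta|s-t|$ for some $\theta\in[0,3)$.
- **(A4)** $V\ge\frac{1+\varepsilon_0}{2}\Omega^2(x^2+y^2)$ for some $\varepsilon_0>0$.
- **(A5)** $\mathcal L_z\phi_g\in X$ for every ground state $\phi_g$.

### 2.2. Properties of the problem

Let $\mathcal H_0=-\frac12\Delta+V-\Omega\mathcal L_z$ and $\mathcal H_\phi=\mathcal H_0+f(|\phi|^2)$. We use the following facts from [12, Section 2.2]. The operator $\mathcal H_0$ is coercive, so sublevel sets of $E$ are bounded. The energy is $C^2$, with
$$
E'(\phi)=\mathcal H_\phi\phi,\qquad E''(\phi)v=\mathcal H_\phi v+2f'(|\phi|^2)\operatorname{Re}(\overline\phi v)\phi ,
$$
and $E''$ is Lipschitz on bounded sets.

For $\phi\in X$, define
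$$
\lambda(\phi)=\langle E'(\phi),\phi\rangle,\qquad r(\phi)=E'(\phi)-\lambda(\phi)\mathcal I\phi,\qquad B_\phi=E''(\phi)-\lambda(\phi)\mathcal I .
$$
On $\mathcal M$ we have $\langle r(\phi),\phi\rangle=0$. A point $\psi\in\mathcal M$ is a *stationary state* if $r(\psi)=0$.

All estimates below are uniform on bounded sets. Assumption (A3) and Hölder's inequality give
$$
\|(E''(\phi)-\mathcal H_0)v\|_*\le C\|v\|_{L^{p_0}},\qquad p_0=6/(4-\theta)<6.\tag{2.1}
$$
By interpolation,
$$
\langle B_\phi v,v\rangle\ge c\|v\|^2-C\|v\|_{L^2}^2.\tag{2.2}
$$
The derivative $r'(\phi)v=B_\phi v-(\lambda'(\phi)v)\mathcal I\phi$ is Lipschitz in $\phi$. Hence, for $\phi\in\mathcal M$,
$$
|\langle r(\phi+v)-r(\phi)-B_\phi v,w\rangle|\le C\|v\|^2\|w\|\qquad(w\in T_\phi\mathcal M).\tag{2.3}
$$
For $\phi,\psi\in\mathcal M$ we have $(\phi-\psi,\psi)=-\frac12\|\phi-\psi\|_{L^2}^2$, so
$$
\Pi_\psi(\phi-\psi)=\phi-\psi+O(\|\phi-\psi\|^2).\tag{2.4}
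$$

If $f(s)=\eta s$, then $E$ is a continuous polynomial on $X$ and is therefore real analytic.

**Proposition 2.1.** *Let $E$ be real analytic and let $E_*\in\mathbb R$. There are $\vartheta\in[\frac12,1)$ and $C,\delta>0$ such that*
$$
|E(\phi)-E_*|^\vartheta\le C\|r(\phi)\|_*\qquad\text{whenever }\phi\in\mathcal M\text{ and }|E(\phi)-E_*|\le\delta .
$$

Let $\mathcal S=\{e^{i\alpha}\phi_g(A_\beta\,\cdot):\alpha,\beta\in\mathbb R\}$ be the orbit of a ground state, and let $E_{\mathcal S}$ be its energy. For $\psi\in\mathcal S$, the form $B_\psi$ is nonnegative on $T_\psi\mathcal M$. As in [12], $E$ is *Morse–Bott on $\mathcal S$* if the null space of this form is $\operatorname{span}\{i\psi,i\mathcal L_z\psi\}$.

**Proposition 2.2.** *If $E$ is Morse–Bott on $\mathcal S$, then for $\phi\in\mathcal M$ near $\mathcal S$,*
$$
\|r(\phi)\|_*\asymp\operatorname{dist}(\phi,\mathcal S)\asymp(E(\phi)-E_{\mathcal S})^{1/2}.
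$$

## 3. Preconditioned Riemannian gradient methods

### 3.1. Riemannian geometry of the problem

A preconditioner is a family of symmetric operators $\mathcal P_\phi:X\to X^*$. We impose assumption (A6) of [12], with the weaker of the two versions of (iii) given there.

**(A6)** Uniformly for $\phi,\psi$ in bounded subsets of $\mathcal M$:

- (i) $\langle\mathcal P_\phi v,v\rangle$ is unchanged when one phase shift or rotation is applied to both $\phi$ and $v$.
- (ii) $\langle\mathcal P_\phi v,v\rangle\asymp\|v\|^2$.
- (iii) $\|(\mathcal P_\phi-\mathcal P_\psi)v\|_*\le C\|\phi-\psi\|\|v\|$.
- (iv) $\|(E''(\phi)-\mathcal P_\phi)v\|_*\le C\|v\|_{L^p}$ for some $p\in[2,6)$.

The standard examples, with $a\ge0$, are
$$
a\mathcal I-\tfrac12\Delta,\qquad a\mathcal I-\tfrac12\Delta+V,\qquad a\mathcal I+\mathcal H_0,\qquad a\mathcal I+\mathcal H_\phi.\tag{3.1}
$$

The Riemannian gradient $g(\phi)=\nabla_{\mathcal P}^{\mathcal R}E(\phi)$ is the element of $T_\phi\mathcal M$ satisfying $\langle\mathcal P_\phi g(\phi),v\rangle=\langle r(\phi),v\rangle$ for all $v\in T_\phi\mathcal M$. Equivalently,
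$$
\mathcal P_\phi g(\phi)=r(\phi)+\nu\mathcal I\phi,\qquad \nu=\langle\mathcal P_\phi g(\phi),\phi\rangle=O(\|g(\phi)\|).\tag{3.2}
$$
Thus the slope of $E$ in the gradient direction satisfies
$$
s(\phi):=\frac{\langle r(\phi),g(\phi)\rangle}{\|g(\phi)\|}\asymp\|g(\phi)\|\asymp\|r(\phi)\|_*.\tag{3.3}
$$
We write $\mathfrak R_\phi(v)=(\phi+v)/\|\phi+v\|_{L^2}$.

An operator $K$ is *of class $\gamma$* if
$$
\inf\{\|K-Q\|:\operatorname{rank}Q<k\}\le Ck^{-\gamma}\qquad(k\ge1).
$$
This property survives finite-rank perturbations and composition with bounded operators.

**Proposition 3.1.** *At every stationary state $\psi$, the operator $K_\psi=\mathcal P_\psi^{-1}B_\psi-I$ is of class $\gamma=(6-p)/(2pd)$. One may take $\gamma=1/d$ for the first two preconditioners in (3.1), and $\gamma=2/d$ for the last two.*

From now on $\gamma$ denotes such an exponent.

For a stationary state $\psi$, define the preconditioned Hessian $\mathcal A_\psi:X\to T_\psi\mathcal M$ by
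$$
\langle\mathcal P_\psi\mathcal A_\psi v,w\rangle=\langle B_\psi\Pi_\psi v,w\rangle\qquad(w\in T_\psi\mathcal M).
$$
Its restriction to $T_\psi\mathcal M$ is self-adjoint for the $\mathcal P_\psi$ inner product, and spectral statements refer to this restriction. On $T_\psi\mathcal M$, the operator $\mathcal A_\psi-I$ is the compression of $K_\psi$, so it is of class $\gamma$.

For $\psi\in\mathcal S$ the spectrum is nonnegative and, by (A6)(i), independent of $\psi$. Let $\mu\le1\le L$ be the extreme points of its nonzero part. List the eigenvalues other than $0$ and $1$ as $\mu_1,\mu_2,\dots$, in order of decreasing distance from $1$. If the list is finite, continue it with ones. Then
$$
|\mu_k-1|\le Ck^{-\gamma}.\tag{3.4}
$$

### 3.2. Algorithms

Write $g_n=g(\phi^n)$ and $s_n=s(\phi^n)$. The P-RG of [12] is
$$
\phi^{n+1}=\mathfrak R_{\phi^n}(-\tau_ng_n).\tag{3.5}
$$
The following variant also computes one preconditioned gradient per step, but keeps the earlier ones. All spans are real.

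**P-RG with memory (P-RGM).** Choose $\phi^0\in\mathcal M$ and put $W_0=\operatorname{span}\{\phi^0\}$. For $n=0,1,\dots$:

1. Compute $g_n$, and stop if $g_n=0$. Otherwise put $W_{n+1}=W_n+\operatorname{span}\{g_n\}$.
2. Set $\rho_n=\min\{e^{-2},s_0,\dots,s_n\}$ and $t_n=\rho_n/|\log\rho_n|$.
3. Choose any $\phi^{n+1}\in W_{n+1}\cap\mathcal M$ such that
$$
E(\phi^{n+1})+\tfrac12t_n\|\phi^{n+1}-\phi^n\|\le E(\phi^n),\tag{3.6}
$$
$$
|\langle r(\phi^{n+1}),v\rangle|\le t_n\|v\|\qquad\text{for all }v\in W_{n+1}\cap T_{\phi^{n+1}}\mathcal M.\tag{3.7}
$$

The method needs no spectral information. Step 3 asks only for descent and approximate stationarity in the subspace, not for a minimizer.

**Proposition 3.2.** *A point satisfying (3.6) and (3.7) is reached from $\phi^n$ by finitely many backtracking descent steps on the finite-dimensional sphere $W_{n+1}\cap\mathcal M$.*

## 4. Convergence analysis

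We assume (A1)–(A6). An iteration that reaches a stationary state is continued as a constant sequence.

### 4.1. Main results

**Theorem 4.1.** *Suppose that one of the following holds.*

- *(a) $E$ is real analytic, as it is for $f(s)=\eta s$, and $\phi^0\in\mathcal M$ is arbitrary.*
- *(b) $E$ is Morse–Bott on $\mathcal S$, and $\phi^0$ is sufficiently close to $\mathcal S$.*

*Then every sequence generated by the P-RGM has nonincreasing energy and converges in $X$ to a stationary state $\phi_*$. There are $c,C>0$, which may depend on the sequence, such that*
$$
\|\phi^n-\phi_*\|\le Cn^{-cn}\qquad(n\ge1).
$$
*In case (b), $\phi_*\in\mathcal S$. In case (a), there is $\delta>0$ such that $\phi_*$ is a ground state whenever $E(\phi^0)\le\min_{\mathcal M}E+\delta$.*

The proof of case (a) does not use rotational symmetry, (A5) or (A6)(i). The theorem is consistent with the Morse–Bott threshold of [11], which concerns the recursion (3.5).

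**Remark 4.1.** The index $n$ counts preconditioned gradients, and hence elliptic solves. The theorem does not bound the number of inner steps in Proposition 3.2, which can be large near a degenerate state.

For $f(s)=\eta s$, the inner work can in principle be kept below every power of $1/\varepsilon$. In an orthonormal basis of $W_{n+1}$, Step 3 consists of four polynomial conditions of degree at most $10$ in at most $n+2$ variables. Their coefficients come from $O(n^4)$ integrals. A point of such a set can be found with $2^{O(n)}$ arithmetic operations, its coordinates being rational functions of a root of a univariate polynomial [4, Chapter 13]. By (1.1), the total is $\varepsilon^{-o(1)}$ operations, apart from the integrals and one root extraction per step. We do not propose this as a practical inner solver.

Under the Morse–Bott condition no memory is needed. Define
$$
n_0=0,\qquad m_k=1+\lfloor n_k/2\rfloor,\qquad n_{k+1}=n_k+m_k,
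$$
and choose
$$
\tau_{n_k+j-1}=1/\mu_j\qquad(1\le j\le m_k).\tag{4.1}
$$
These steps lie in $[1/L,1/\mu]$ and do not depend on $\phi^0$. Like the step $2/(L+\mu)$, they use spectral information.

**Theorem 4.2.** *Let $E$ be Morse–Bott on $\mathcal S$. There are $\sigma,C>0$ such that, for every $\phi^0\in\mathcal B_\sigma(\mathcal S)$, the P-RG with steps (4.1) converges to some $\phi_*\in\mathcal S$, and*
$$
\|\phi^n-\phi_*\|\le(Cn^{-\gamma})^n\operatorname{dist}(\phi^0,\mathcal S)\qquad(n\ge1).
$$

The next result shows that the order $n\log n$ in the exponent is optimal. Its first part covers the P-RG and all momentum variants of the form
$$
\phi^{j+1}=\mathfrak R_{\phi^j}\Big(-\sum_{i\le j}\tau_{ji}g_i\Big),\qquad|\tau_{ji}|\le T,\tag{4.2}
$$
even when the coefficients are chosen with full knowledge of $\phi^0$.

**Theorem 4.3.** *(i) Let $\Omega>0$ and let $\mathcal P$ be any preconditioner in (3.1). There is $c>0$ with the following property. For all $n\ge1$ and $T,\sigma>0$, there is $\phi^0\in\mathcal B_\sigma(\mathcal S)\setminus\mathcal S$ such that every sequence (4.2) starting at $\phi^0$ satisfies*
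$$
\operatorname{dist}(\phi^n,\mathcal S)\ge(cn^{-6})^n\operatorname{dist}(\phi^0,\mathcal S).
$$

*(ii) Let $f=0$ and $\mathcal P=\mathcal H_0$. There is $\phi^0\in\mathcal M$ such that every P-RGM sequence starting at $\phi^0$ satisfies $\|\phi^n-\phi_*\|\ge n^{-8n}$ for all large $n$.*

Faster convergence is possible when the preconditioner degenerates along with the Hessian. Feng and Tang use $B_\phi+\sigma_0\mathcal I$ and ask what happens when $\sigma_0\to0$ or $\sigma_0=0$. To define the gradient, this operator need only be coercive on $T_\phi\mathcal M$.

**Theorem 4.4.** *Let $E$ be Morse–Bott on $\mathcal S$. For every sufficiently large $\kappa$ there are $\sigma,C>0$ such that*
$$
\mathcal P_\phi=B_\phi+\kappa\|r(\phi)\|_*\,\mathcal I
$$
*is coercive on $T_\phi\mathcal M$ for each $\phi\in\mathcal B_\sigma(\mathcal S)\setminus\mathcal S$. For $\phi^0\in\mathcal B_\sigma(\mathcal S)$, the P-RG with this preconditioner and $\tau_n=1$ converges to some $\phi_*\in\mathcal S$, and*
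$$
\|\phi^{n+1}-\phi_*\|\le C\|\phi^n-\phi_*\|^2.
$$
*In contrast, $B_\phi$ is indefinite on $T_\phi\mathcal M$ at every nonstationary $\phi$, so the choice $\sigma_0=0$ does not define a metric.*

### 4.2. Technical lemmas

Lemmas 4.1–4.3 are used for Theorem 4.1, and Lemmas 4.4 and 4.5 for Theorems 4.2 and 4.3. We first bound the error of the P-RGM by the smallest slope observed so far.

**Lemma 4.1.** *In the setting of Theorem 4.1, suppose that the P-RGM does not stop. Then $\rho_n\to0$, and $\phi^n$ converges to a stationary state $\phi_*$. For some $\alpha>0$ and all large $n$,*
$$
\sup_{j\ge n}\|\phi^j-\phi_*\|\le C\rho_n^\alpha.\tag{4.3}
$$
*In case (b), $\phi_*\in\mathcal S$ and one may take $\alpha=9/10$.*

*Proof.* By (3.6), the iterates are bounded and $E(\phi^n)$ decreases to a limit $E_*$. Put $\Delta_n=\|\phi^{n+1}-\phi^n\|$ and $v=g_n/\|g_n\|$.

The vector $\Pi_{\phi^{n+1}}v$ is admissible in (3.7). It differs from $v$ by $O(\Delta_n)$, because $(\phi^n,v)=0$. Since $r$ is Lipschitz,
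$$
s_n=\langle r(\phi^n),v\rangle\le t_n+C\Delta_n .
$$
As $t_n\le s_n/2$, we get $\Delta_n\ge c\rho_n$. By (3.6), $\sum t_n\rho_n<\infty$, and so $\rho_n\to0$.

In case (a), put $\mathcal E_n=E(\phi^n)-E_*>0$. For large $n$ we have $\rho_n=s_{j(n)}$, where $j(n)\le n$ and $j(n)\to\infty$. Proposition 2.1 and (3.3) give
$$
\mathcal E_n^\vartheta\le\mathcal E_{j(n)}^\vartheta\le C\rho_n.\tag{4.4}
$$
Fix $\vartheta'\in(\vartheta,1)$. Then $t_n\ge c\rho_n^{\vartheta'/\vartheta}\ge c\mathcal E_n^{\vartheta'}$. By (3.6) and concavity,
$$
\Delta_n\le C\mathcal E_n^{-\vartheta'}(\mathcal E_n-\mathcal E_{n+1})\le C\big(\mathcal E_n^{1-\vartheta'}-\mathcal E_{n+1}^{1-\vartheta'}\big).\tag{4.5}
$$
Summation proves convergence and (4.3), with $\alpha=(1-\vartheta')/\vartheta$. The limit is stationary because $s_{j(n)}\to0$.

In case (b), put $\mathcal E_n=E(\phi^n)-E_{\mathcal S}$, $\vartheta=1/2$ and $\vartheta'=11/20$. Let Proposition 2.2 hold on $\mathcal B_{2\sigma_1}(\mathcal S)$. As long as $\phi^0,\dots,\phi^n\in\mathcal B_{\sigma_1}(\mathcal S)$, it gives $\mathcal E_j^{1/2}\le C\rho_j$, and hence (4.5), for every index $j\le n$. Therefore
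$$
\|\phi^{n+1}-\phi^0\|\le C\mathcal E_0^{9/20}.
$$
If $\phi^0$ is close enough to $\mathcal S$, induction keeps all iterates in $\mathcal B_{\sigma_1}(\mathcal S)$. We conclude as in case (a), with $\alpha=9/10$. The stationary limit lies in $\mathcal S$ by Proposition 2.2. ∎

The next lemma is the key to the degenerate case. It makes no assumption on the null space or the sign of the Hessian.

**Lemma 4.2.** *Let $\psi$ be a stationary state. Let $N=2$, or let $N\ge2$ be any integer if $E$ is analytic. There are a finite-dimensional space $Y\subset X$ and an operator $K$ of class $\gamma$ such that every $\phi\in\mathcal M$ near $\psi$ satisfies*
$$
\phi-g(\phi)=y+Kg(\phi)+O\big(\delta\|g(\phi)\|+\delta^N\big),\qquad\delta=\|\phi-\psi\|,
$$
*for some $y\in Y$ with $\|y\|\le C$.*

*Proof.* Write $P=\mathcal P_\psi$ and $P^{-1}r'(\psi)=I+K_0$. The operator $K_0$ differs from $K_\psi$ by an operator of rank at most one, so it is of class $\gamma$. Choose a finite-rank operator $Q$ with $\|K_0-Q\|\le\frac12$, and define on $X$
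$$
\Phi(\phi)=P^{-1}r(\phi)-Q(\phi-\psi).
$$
Then $\Phi(\psi)=0$, and $\Phi'(\psi)=I+K_0-Q$ is invertible. The local inverse $\Psi$ of $\Phi$ has a Lipschitz derivative, and it is smooth if $E$ is analytic. Write $\Psi'(0)=I+K$. The identity $K=-(I+K)(K_0-Q)$ shows that $K$ is of class $\gamma$.

Put $z=P^{-1}r(\phi)$ and $q=-Q(\phi-\psi)$. Both are $O(\delta)$, so
$$
\phi=\Psi(q+z)=\Psi(q)+(I+K)z+O(\delta\|z\|).\tag{4.6}
$$
The vector $q$ lies in the finite-dimensional space $\operatorname{ran}Q$. The Taylor polynomial of degree $N-1$ of $\Psi|_{\operatorname{ran}Q}$ at $0$ has finitely many coefficients in $X$. Let $Y_0$ be their span. Then $\Psi(q)=y_0+O(\delta^N)$, with $y_0\in Y_0$ bounded.

By (3.2) and (A6)(iii),
$$
z=g(\phi)-\nu P^{-1}\mathcal I\psi+O(\delta\|g(\phi)\|).
$$
Insert both expansions into (4.6), and take $Y=Y_0+\operatorname{span}\{(I+K)P^{-1}\mathcal I\psi\}$. ∎

**Lemma 4.3.** *Let $Y,Z\subset X$ have dimensions at most $D$ and $k$. Let $m\ge D+k$ and $0<\omega\le1\le R$. Suppose that $u_j=y_j+z_j+w_j$ for $1\le j\le m$, where*
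$$
y_j\in Y,\quad z_j\in Z,\quad\|y_j\|\le R,\quad\|z_j\|\le M,\quad\|w_j\|\le\omega .
$$
*Then*
$$
\prod_{j=1}^m\operatorname{dist}\big(u_j,\operatorname{span}\{u_i:i<j\}\big)\le(M+2)^mR^D\omega^{m-D-k}.
$$

*Proof.* The left side is the $m$-dimensional volume of the parallelepiped spanned by the $u_j$. Let $\Lambda$ act as multiplication by $R$ on $Y$, by $1$ on $(Y+Z)\cap Y^\perp$, and by $\omega$ on $(Y+Z)^\perp$. Then $\|\Lambda^{-1}u_j\|\le M+2$, so the vectors $\Lambda^{-1}u_j$ span a volume of at most $(M+2)^m$.

Restrict $\Lambda$ to any $m$-dimensional subspace. By the min–max principle, its first $D$ singular values are at most $R$, the next $k$ are at most $1$, and the others are at most $\omega$. Thus $\Lambda$ multiplies $m$-dimensional volumes by at most $R^D\omega^{m-D-k}$. ∎

**Lemma 4.4.** *Let $\psi\in\mathcal S$. For $\phi\in\mathcal M$ near $\psi$,*
$$
g(\phi)=\mathcal A_\psi(\phi-\psi)+O(\|\phi-\psi\|^2).\tag{4.7}
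$$
*For a sequence (4.2) with small errors $e_i=\phi^i-\psi$,*
$$
e_{j+1}=e_j-\sum_{i\le j}\tau_{ji}\mathcal A_\psi e_i+O\big(\max_{i\le j}\|e_i\|^2\big).\tag{4.8}
$$
*The constants are uniform in $\psi$. The one in (4.8) depends on the coefficients only through a bound for $\sum_i|\tau_{ji}|$.*

*Proof.* Put $e=\phi-\psi$ and $g=g(\phi)=O(\|e\|)$. By (3.2), (A6)(iii), (2.3) and (2.4),
$$
\langle\mathcal P_\psi g,w\rangle=\langle B_\psi\Pi_\psi e,w\rangle+O(\|e\|^2\|w\|)\qquad(w\in T_\psi\mathcal M).
$$
Also $g-\Pi_\psi g=-(e,g)\psi=O(\|e\|^2)$. Coercivity now gives (4.7).

Since $(\phi^j,g_i)=(e_j-e_i,g_i)$, the normalizing factor in (4.2) is $1+O(\max_i\|e_i\|^2)$. Together with (4.7), this gives (4.8). ∎

For the lower bounds we need many well-separated eigenvalues. We obtain them from wave packets.

**Lemma 4.5.** *Let $\psi\in\mathcal S$. Let $\mathcal P$ be one of the preconditioners (3.1), with $\Omega>0$ in the first two cases. Then $\mathcal A_\psi$ has a strictly monotone sequence of eigenvalues $\xi_j\in[\frac12,\frac32]$ such that*
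$$
|\xi_j-\xi_{j+1}|\ge cj^{-7}\qquad(j\ge1).
$$

*Proof.* The function $\psi$ is bounded and locally Lipschitz; see Appendix C. For $\boldsymbol x_0\in\mathcal D$, $\chi\in C_c^\infty(\mathbb R^d)$ and large $k$, put
$$
\chi_k(\boldsymbol x)=k^{d/4}\chi\big(k^{1/2}(\boldsymbol x-\boldsymbol x_0)\big).
$$
If $w$ is supported in $\operatorname{supp}\chi_k$, then
$$
\|w\|_*\le C\|w\|_{L^{6/5}}\le Ck^{-1/3}\|w\|_{L^2}.\tag{4.9}
$$
Integration by parts in the first coordinate $x$ gives
$$
\|he^{\pm ikx}\|_*\le k^{-1}\big(\|h\|_{L^2}+\|(\partial_xh)e^{\pm ikx}\|_*\big).
$$
Applying this twice, or once together with (4.9), we obtain
$$
\|\chi_ke^{\pm ikx}\|_*\le Ck^{-1},\qquad\|G\chi_ke^{\pm ikx}\|_*\le Ck^{-4/3}\tag{4.10}
$$
for every locally Lipschitz $G$ with $G(\boldsymbol x_0)=0$.

Fix a real $\chi\neq0$. For the first two preconditioners, take $v_k=\chi_ke^{i(kx+\alpha_k)}$. For the last two, take $v_k=\zeta\chi_k\cos(kx+\alpha_k)$ with $|\zeta|=1$. Adding $\pi$ to $\alpha_k$ reverses the sign of $(v_k,\psi)$, so we can choose $\alpha_k$ with $v_k\in T_\psi\mathcal M$.

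We have $\|v_k\|\asymp k$. The operator $\mathcal P_\psi+\frac12\Delta$ is bounded from $L^2$ to $X^*$. Hence (4.10), applied to derivatives of $\chi$, gives
$$
\|\mathcal P_\psi v_k-\tfrac12k^2v_k\|_*\le Ck^{1/2}.\tag{4.11}
$$

For the first two preconditioners, $B_\psi-\mathcal P_\psi$ equals $-\Omega\mathcal L_z$ plus a bounded pointwise operator. Choose $\boldsymbol x_0$ with second coordinate $y_0\ne0$. By (4.9) and (4.10),
$$
\|(B_\psi-\mathcal P_\psi)v_k-\Omega y_0k\,v_k\|_*\le Ck^{-1/3}.
$$
In this case put $b=2\Omega y_0$ and $l=1$.

For the last two preconditioners,
$$
(B_\psi-\mathcal P_\psi)v=G_0v+2f'(|\psi|^2)\operatorname{Re}(\overline\psi v)\psi ,
$$
where $G_0=f(|\psi|^2)-\lambda(\psi)-a$ or $G_0=-\lambda(\psi)-a$, respectively. The coefficients are locally Lipschitz by (A3). In both cases $\int G_0|\psi|^2<0$. Choose $\boldsymbol x_0$ with $G_0(\boldsymbol x_0)\ne0$, and then $\zeta$ with $\operatorname{Re}(\overline{\psi(\boldsymbol x_0)}\zeta)=0$. By (4.10),
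$$
\|(B_\psi-\mathcal P_\psi)v_k-G_0(\boldsymbol x_0)v_k\|_*\le Ck^{-4/3}.
$$
In this case put $b=2G_0(\boldsymbol x_0)$ and $l=2$.

In all cases, (4.11) now yields
$$
\|(\mathcal A_\psi-1-bk^{-l})v_k\|\le Ck^{-l-1/3}\|v_k\|.
$$
Since $\mathcal A_\psi-I$ is compact and self-adjoint on $T_\psi\mathcal M$, the operator $\mathcal A_\psi$ has an eigenvalue $1+bk^{-l}(1+O(k^{-1/3}))$. Take $k=(Mj)^3$ with a large fixed $M$. The resulting eigenvalues satisfy
$$
\xi_j=1+bM^{-3l}\big(j^{-3l}+O(M^{-1}j^{-3l-1})\big).
$$
The claim follows because $j^{-3l}-(j+1)^{-3l}\ge cj^{-3l-1}$ and $l\le2$. ∎

### 4.3. Proof of main results

**Proof of Theorem 4.1.** If the method stops, it does so at a stationary state. In case (b) this state lies in $\mathcal S$, by the induction in Lemma 4.1. Assume therefore that the method does not stop.

Let $\phi_*$ and $\alpha$ be given by Lemma 4.1. Choose an integer $N\geq2$ with $N\alpha\ge7/4$, taking $N=2$ in case (b). Apply Lemma 4.2 at $\phi_*$, and put $D=1+\dim Y$.

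Fix a large $n$ and write
$$
\rho=\rho_n,\qquad\ell=|\log\rho|,\qquad J=\{j>n:\rho_j\ge\rho^{3/2}\}.
$$
The set $J$ is a finite interval of integers. We claim that
$$
\#J\le C\ell/\log\ell,\tag{4.12}
$$
with $C$ independent of $n$. Call $j\in J$ *old* if $\operatorname{dist}(g_j,W_j)<c_0\|g_j\|$, and *new* otherwise. The constant $c_0\in(0,1)$ is fixed in Step 1.

*Step 1: old indices.* Let $j$ be old, and choose $w\in W_j$ with $\|g_j-w\|<c_0\|g_j\|$. Using $\langle r(\phi^j),\phi^j\rangle=0$, (3.7) and (3.3), we get
$$
s_j\|g_j\|=\langle r(\phi^j),\Pi_{\phi^j}w\rangle+\langle r(\phi^j),g_j-w\rangle\le C(t_{j-1}+c_0s_j)\|g_j\|.
$$
Fix $c_0$ so that $Cc_0\le\frac12$. For large $n$ it follows that
$$
\rho_j\le s_j\le Ct_{j-1}\le C\rho_{j-1}/\ell\le\ell^{-1/2}\rho_{j-1}.
$$
Over $J$, the nonincreasing sequence $\rho_j$ drops by a factor of at most $e^{\ell/2}$. Hence there are at most $\ell/\log\ell$ old indices.

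*Step 2: new indices.* Put $m=\lceil H\ell/\log\ell\rceil$, where $H=4D/\gamma$. Suppose that $J$ contains $m$ new indices. For each of them define
$$
u_j=\frac{\phi^j-g_j}{\|g_j\|}\in W_{j+1}.
$$
Since $\phi^j\in W_j$, we have $\operatorname{dist}(u_j,W_j)\ge c_0$. All earlier vectors $u_i$ belong to $W_j$. The product of distances in Lemma 4.3 is therefore at least $c_0^m$.

For $j\in J$ we have $\|g_j\|\ge c\rho^{3/2}$ and $\|\phi^j-\phi_*\|\le C\rho^\alpha$. Lemma 4.2 gives
$$
u_j=y_j+K\frac{g_j}{\|g_j\|}+O(\rho^\alpha+\rho^{1/4}),\qquad y_j\in Y,\quad\|y_j\|\le C\rho^{-3/2}.
$$
Approximate $K$ within $Cm^{-\gamma}$ by an operator of rank at most $\lfloor m/2\rfloor$, and let $Z$ be the range of that operator. For large $n$ we have $\rho^\alpha+\rho^{1/4}\le m^{-\gamma}$. Lemma 4.3 applies with $R=C\rho^{-3/2}$, $M=C$ and $\omega=Cm^{-\gamma}$, and gives
$$
c_0^m\le C^m\rho^{-3D/2}\,m^{-\gamma(m/2-D)}.
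$$
Taking logarithms,
$$
\gamma(m/2-D)\log m\le\tfrac32D\ell+Cm .
$$
As $\ell\to\infty$, the left side is $(2D+o(1))\ell$ and the right side is $(\frac32D+o(1))\ell$. This is impossible for large $n$. There are thus fewer than $m$ new indices, and (4.12) follows.

*Step 3: the rate.* Put $\ell_n=|\log\rho_n|$ and $h(\ell)=\ell/\log\ell$. Starting from a large index $j_0$, let $j_{k+1}$ be the first index at which $\ell_j>\frac32\ell_{j_k}$. By (4.12),
$$
j_{k+1}-j_k\le Ch(\ell_{j_k}).
$$
Moreover $h(\ell_{j_{k+1}})\ge\frac54h(\ell_{j_k})$. For $j_k\le n<j_{k+1}$, summing a geometric series gives
$$
n-j_0\le Ch(\ell_{j_k})\le Ch(\ell_n).
$$
Hence $\ell_n\ge cn\log n$ for large $n$, and (4.3) proves the error bound.

Finally, in case (a), apply Proposition 2.1 with $E_*=\min_{\mathcal M}E$. It shows that no stationary state has energy in $(E_*,E_*+\delta]$. This proves the last assertion. ∎

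**Proof of Theorem 4.2.** Put $\pi_j(\xi)=\prod_{i=1}^j(1-\xi/\mu_i)$. A nonzero spectral value $\xi$ of $\mathcal A_\psi$ either is a root of $\pi_j$ or satisfies $|\xi-1|\le|\mu_i-1|$ for all $i\le j$. By (3.4),
$$
|\pi_j(\xi)|\le\prod_{i=1}^j\frac{2|\mu_i-1|}{\mu}\le C^j(j!)^{-\gamma}.\tag{4.13}
$$

Consider one cycle with steps $1/\mu_1,\dots,1/\mu_m$. Suppose it starts at distance $\delta$ from $\mathcal S$, and let $\psi\in\mathcal S$ be a nearest point. Write the iterates of the cycle as $\psi+e_j$. Lemma 4.4, applied to a single step, gives
$$
e_j=(I-\mathcal A_\psi/\mu_j)e_{j-1}+O(\|e_{j-1}\|^2).
$$
If $C^m\delta$ is small, induction yields $\|e_j\|\le C^j\delta$ and $\|e_j-\pi_j(\mathcal A_\psi)e_0\|\le C^j\delta^2$. By (4.7),
$$
g(\psi+e_j)=\pi_j(\mathcal A_\psi)\mathcal A_\psi e_0+O(C^j\delta^2).
$$
The vector $\mathcal A_\psi e_0$ is $\mathcal P_\psi$-orthogonal to the null space of $\mathcal A_\psi$ in $T_\psi\mathcal M$. We may therefore use (4.13). With (3.3) and Proposition 2.2, we obtain a constant $C_1\ge1$ such that
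$$
\operatorname{dist}(\psi+e_j,\mathcal S)\le C_1^j\big((j!)^{-\gamma}+\delta\big)\delta\qquad(1\le j\le m),\tag{4.14}
$$
provided that $C_1^m\delta\le1$.

Now put $\delta_k=\operatorname{dist}(\phi^{n_k},\mathcal S)$ and $b_k=\prod_{i<k}(2C_1)^{m_i}(m_i!)^{-\gamma}$. Since $n_{i+1}!\le2^{n_{i+1}}n_i!\,m_i!$ and $n_{i+1}\ge\frac32n_i$,
$$
n_k!\le8^{n_k}\prod_{i<k}m_i!,\qquad\text{so that}\qquad b_k\le C^{n_k}(n_k!)^{-\gamma}.
$$
As $m_k\le1+n_k/2$, the number $\sup_kb_kC_1^{m_k}(m_k!)^\gamma$ is finite. Let $\sigma$ be its reciprocal, and let $\delta_0<\sigma$.

Suppose that $\delta_k\le b_k\delta_0$. Then $\delta_k\le C_1^{-m_k}(m_k!)^{-\gamma}$, and (4.14) gives
$$
\operatorname{dist}(\phi^{n_k+j},\mathcal S)\le(2C_1)^j(j!)^{-\gamma}b_k\delta_0\qquad(1\le j\le m_k).
$$
Taking $j=m_k$ closes the induction. Since $(n_k+j)!\le2^{n_k+j}n_k!\,j!$, we conclude that
$$
\operatorname{dist}(\phi^n,\mathcal S)\le C^n(n!)^{-\gamma}\delta_0\qquad\text{for all }n.
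$$
Finally, $\|\phi^{n+1}-\phi^n\|\le C\operatorname{dist}(\phi^n,\mathcal S)$. Summing the tail and using $n!\ge(n/e)^n$ completes the proof. ∎

**Proof of Theorem 4.3.** Fix $\psi\in\mathcal S$. Let $w_j$ be $\mathcal P_\psi$-orthonormal eigenvectors for the eigenvalues $\xi_j$ of Lemma 4.5.

(i) Take $w=w_1+\dots+w_{n+1}$ and $\phi^0=\mathfrak R_\psi(\varepsilon w)$. By Lemma 4.4 and induction,
$$
g(\phi^n)=\varepsilon\,\mathcal A_\psi\pi(\mathcal A_\psi)w+O_{n,T}(\varepsilon^2).
$$
Here $\pi$ is a polynomial of degree at most $n$ with $\pi(0)=1$. It depends on the coefficients $\tau_{ji}$, but the remainder is uniform in them. Lagrange interpolation gives
$$
1=\sum_{i=1}^{n+1}\pi(\xi_i)\prod_{j\ne i}\frac{\xi_j}{\xi_j-\xi_i}.
$$
By Lemma 4.5,
$$
\prod_{j\ne i}|\xi_j-\xi_i|\ge(cn^{-7})^n(i-1)!\,(n+1-i)!\ge(cn^{-6})^n.
$$
Thus $\max_{i\le n+1}|\pi(\xi_i)|\ge(cn^{-6})^n$, with $c$ independent of $n$ and $T$. For $\varepsilon$ small in terms of $n$, $T$ and $\sigma$, we get
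$$
\operatorname{dist}(\phi^n,\mathcal S)\ge c\|g(\phi^n)\|\ge\varepsilon(cn^{-6})^n.
$$
Moreover $g(\phi^0)\neq0$ and $\operatorname{dist}(\phi^0,\mathcal S)\le C\varepsilon\sqrt{n+1}<\sigma$. Decreasing $c$ proves (i).

(ii) Here $\mathcal A_\psi$ agrees on $T_\psi\mathcal M$ with $\mathcal A=I-\lambda(\psi)\mathcal H_0^{-1}\mathcal I$. The $w_j$ are therefore eigenfunctions of $\mathcal H_0$ with distinct eigenvalues. Let $\phi^0$ be the normalization of $\sum_j2^{-j}w_j$.

By (3.2), $g(\phi)\in\operatorname{span}\{\phi,\mathcal A\phi\}$. Hence $\phi^n=\pi(\mathcal A)\phi^0$ for a real polynomial $\pi$ of degree at most $n$. The limit $\phi_*$ is an eigenfunction of $\mathcal H_0$ in the closed span of the $w_j$, so it is a nonzero multiple of one $w_{j_0}$.

Put $\varepsilon_n=\|\phi^n-\phi_*\|$. For large $n$, comparing coefficients gives
$$
|\pi(\xi_{j_0})|\ge c,\qquad|\pi(\xi_j)|\le C2^j\varepsilon_n\quad(j\ne j_0).
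$$
Interpolate at the $n+1$ nodes $\xi_j$ with $j\le n+2$ and $j\ne j_0$, and evaluate at $\xi_{j_0}$. This gives $c\le(Cn^7)^n\varepsilon_n$, which proves (ii). ∎

**Proof of Theorem 4.4.** Let $\phi\notin\mathcal S$ be close to $\mathcal S$, and let $\psi\in\mathcal S$ be a nearest point. Put $\delta=\|\phi-\psi\|\asymp\|r(\phi)\|_*$ and $\sigma_0=\kappa\|r(\phi)\|_*$.

For $v\in T_\phi\mathcal M$ we have $\|v-\Pi_\psi v\|\le C\delta\|v\|$. Since $B_\psi\ge0$ on $T_\psi\mathcal M$,
$$
\langle B_\phi v,v\rangle\ge-C\delta\|v\|^2.
$$
Take a convex combination of this inequality and (2.2), giving (2.2) the weight $\sigma_0/C$, where $C$ is its constant. For large $\kappa$ and then small $\delta$, this gives
$$
\langle(B_\phi+\sigma_0\mathcal I)v,v\rangle\ge(c\sigma_0-C\delta)\|v\|^2\ge\delta\|v\|^2.\tag{4.15}
$$

Let $h=-g(\phi)$ and $w=\Pi_\phi(\psi-\phi)$. As functionals on $T_\phi\mathcal M$,
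$$
(B_\phi+\sigma_0\mathcal I)h=-r(\phi),\qquad(B_\phi+\sigma_0\mathcal I)w=-r(\phi)+O(\delta^2).
$$
The second identity follows from (2.3), (2.4) and $r(\psi)=0$. By (4.15), $\|h-w\|\le C\delta$, and so $\|h\|\le C\delta$.

The next iterate is $\phi^+=\phi+h+O(\delta^2)$. By (2.3), on $T_\phi\mathcal M$ we have
$$
r(\phi^+)=-\sigma_0\mathcal Ih+O(\delta^2)=O(\delta^2).
$$
Also $\langle r(\phi^+),\phi\rangle=\langle r(\phi^+),\phi-\phi^+\rangle=O(\delta^2)$. Proposition 2.2 gives $\operatorname{dist}(\phi^+,\mathcal S)\le C\delta^2$.

Thus $\delta_n=\operatorname{dist}(\phi^n,\mathcal S)$ satisfies $\delta_{n+1}\le C\delta_n^2$, and $\|\phi^{n+1}-\phi^n\|\le C\delta_n$. For small $\sigma$ the iterates converge to some $\phi_*\in\mathcal S$, and
$$
\|\phi^{n+1}-\phi_*\|\le C\sum_{j>n}\delta_j\le C\delta_n^2\le C\|\phi^n-\phi_*\|^2.
$$

For the last assertion, the formula for $E''$ gives $\langle B_\phi(i\phi),iv\rangle=\langle r(\phi),v\rangle$ for all $v\in X$. In particular $\langle B_\phi(i\phi),i\phi\rangle=0$. Suppose that $B_\phi$ is semidefinite on $T_\phi\mathcal M$. The Cauchy–Schwarz inequality then gives $\langle r(\phi),v\rangle=0$ whenever $(v,i\phi)=0$. Since $\langle r(\phi),i\phi\rangle=0$ by phase invariance, $r(\phi)=0$. ∎

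## 5. Conclusion

With the preconditioners of [12], the number of gradients needed for accuracy $\varepsilon$ can be reduced to $O(\log(1/\varepsilon)/\log\log(1/\varepsilon))$. Near a Morse–Bott ground state, variable step sizes suffice. For the cubic energy, reusing earlier gradients gives this bound from every initial value, whatever the degeneracy of the limit.

Theorems 4.1 and 4.2 are asymptotic, and the superlinear regime may begin late for an ill-conditioned problem. They rely on the compactness in (A6)(iv), which the linear rates of [11] do not need. We have not tested the methods numerically. The best constant in the exponent and an efficient practical inner solver at degenerate states remain open.

## Appendix A. Proof of Proposition 2.1

Let $\phi_j\in\mathcal M$ have bounded energy and satisfy $r(\phi_j)\to0$. A subsequence converges in $L^2$ and in $L^{p_0}$, and we may assume that $\lambda(\phi_j)$ converges. By (2.1), the right side of
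$$
\mathcal H_0\phi_j=r(\phi_j)+\lambda(\phi_j)\mathcal I\phi_j-\big(E'(\phi_j)-\mathcal H_0\phi_j\big)
$$
converges in $X^*$. The subsequence therefore converges in $X$ to a stationary state. In particular, the set $\mathcal C$ of stationary states with energy $E_*$ is compact.

We use the Łojasiewicz–Simon inequality in the following form [10, Theorem 1]. Let $\mathcal G$ be real analytic near a critical point $u_*$ of a Hilbert space, with $\mathcal G''(u_*)$ Fredholm of index zero. Then $|\mathcal G(u)-\mathcal G(u_*)|^\vartheta\le C\|\mathcal G'(u)\|$ near $u_*$, for some $\vartheta\in[\frac12,1)$.

Apply this on $X\times\mathbb R$ to
$$
\mathcal G(\phi,t)=E(\phi)-\tfrac t2\big(\|\phi\|_{L^2}^2-1\big).
$$
By (2.1), its Hessian is a compact perturbation of $\operatorname{diag}(\mathcal H_0,1)$. For $\phi\in\mathcal M$, its value at $(\phi,\lambda(\phi))$ is $E(\phi)$ and its derivative there is $(r(\phi),0)$. The required inequality thus holds near each point of $\mathcal C$. By compactness it holds with common constants on an open neighborhood of $\mathcal C$.

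Outside this neighborhood, the first paragraph shows that $\|r(\phi)\|_*$ is bounded below when $|E(\phi)-E_*|\le\delta$ and $\delta$ is small. ∎

## Appendix B. Proof of Proposition 2.2

Let $\psi\in\mathcal S$ be nearest to $\phi$, and put $e=\phi-\psi$ and $\delta=\|e\|$. By (A5), the orbit is differentiable in $X$. Hence $e$ is $X$-orthogonal to $N_\psi=\operatorname{span}\{i\psi,i\mathcal L_z\psi\}$.

On $T_\psi\mathcal M$, the form $B_\psi$ is nonnegative, is a compact perturbation of a coercive form, and has null space $N_\psi$. Therefore $\langle B_\psi v,v\rangle\ge c\operatorname{dist}(v,N_\psi)^2$. By symmetry, $c$ does not depend on $\psi$.

For $v=\Pi_\psi e$, (2.4) gives $\langle B_\psi v,v\rangle\asymp\delta^2$. Taylor's formula for $E-\frac12\lambda(\psi)\|\cdot\|_{L^2}^2$ and (2.3) give
$$
E(\phi)-E_{\mathcal S}=\tfrac12\langle B_\psi v,v\rangle+O(\delta^3),\qquad\langle r(\phi),v\rangle=\langle B_\psi v,v\rangle+O(\delta^3).
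$$
Together with $\|r(\phi)\|_*\le C\delta$, these prove the claim. ∎

## Appendix C. Proof of Proposition 3.1

By (A6)(ii) and (iv), $\|K_\psi v\|\le C\|v\|_{L^p}$. Comparison with a cube shows that the $k$-th Dirichlet eigenvalue of $\mathcal D$ is at least $ck^{2/d}$. On the orthogonal complement of the first $k$ eigenfunctions we therefore have $\|v\|_{L^2}\le Ck^{-1/d}\|v\|$. Interpolation between $L^2$ and $L^6$ gives, on the same space,
$$
\|v\|_{L^p}\le Ck^{-(6-p)/(2pd)}\|v\|.
$$
This proves the first statement.

By (A4), $f\ge0$ and Kato's inequality, $-\frac12\Delta|\psi|\le\lambda(\psi)|\psi|$. The standard bound for subsolutions in $H_0^1$ gives $\psi\in L^\infty$. Interior elliptic regularity then gives $\psi\in W^{2,q}_{\rm loc}$ for all $q<\infty$, so $\psi$ is locally Lipschitz.

For the preconditioners (3.1), the operator $B_\psi-\mathcal P_\psi$ is thus bounded from $L^2$ to $X^*$, which gives $\gamma=1/d$. For the last two it is bounded on $L^2$. In that case $K_\psi$ factors through both embeddings $X\to L^2$ and $L^2\to X^*$. Each is of class $1/d$, so $K_\psi$ is of class $2/d$. ∎

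## Appendix D. Proof of Proposition 3.2

Start at $u=\phi^n$. If (3.7) fails at $u$, choose $v\in W_{n+1}\cap T_u\mathcal M$ with $\|v\|=1$ and $\langle r(u),v\rangle<-t_n$. Replace $u$ by $\mathfrak R_u(\tau v)$, where $\tau$ is the largest of $1,\frac12,\frac14,\dots$ satisfying
$$
E(\mathfrak R_u(\tau v))-E(u)+\tfrac12t_n\|\mathfrak R_u(\tau v)-u\|\le0.
$$
The sphere $W_{n+1}\cap\mathcal M$ is compact. The left side is therefore at most $-\frac12t_n\tau+C_n\tau^2$, and $\|\mathfrak R_u(\tau v)-u\|\ge c_n\tau$, with $c_n,C_n>0$ independent of $u$ and $v$.

Each replacement thus lowers $E$ by at least a fixed positive amount. The process ends at a point satisfying (3.7). Adding the displayed inequalities and using the triangle inequality gives (3.6). ∎
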